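# Minimax Allocation Rules for Time Varying Linear Gaussian Multi-armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit problems whose rewards are the noisy outputs of a hidden, time varying, linear Gaussian system. The agent knows only that the system is one of $N$ candidates, and is compared with the best feedback rule for the true system. The regret attainable with $k$ options in $n$ steps depends on how the system retains its noise. If correlations fade exponentially, the minimax regret is $k\sqrt{n\log N}$. If they need not fade but the noise gain is finite, it is $(k^2\log N)^{1/3}n^{2/3}$. Both rates are sharp in $k$, $N$ and $n$, up to powers of $\log n$. Bounded means and variances alone are not enough: two candidates with state dimension $n^{\varepsilon}$ can force linear regret. The upper bounds allow arbitrary time variation, dependent options and option unavailabilities. They need no gap, fixed best option or observability condition.

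## I. Introduction

A Multi-Armed Bandit (MAB) describes an agent who chooses repeatedly among several options and sees only the rewards of the options chosen. When the reward distributions are fixed, the cost of learning is well understood. Lai and Robbins [1] showed that it is logarithmic in the number of steps, and upper confidence bound rules [2] attain this order.

One approach to changing rewards limits how often the distributions, or the comparison sequence, may switch [3], [4]. Another supplies a mechanism for the change. Brownian rewards are treated in [5], and stationary dependent rewards in [6]. For independent finite Markov chains whose states are seen when played, [7] obtains regret of order $\sqrt n$ against the optimal rule.

Madhushani, Maithripala and Leonard [8] proposed a common model for such mechanisms, the Dynamic Multi-Armed Bandit (DMAB). All rewards are outputs of one time varying linear stochastic system, so periodicity, switching, dependence and unavailability can be expressed together. Their analysis assumes that one option has the largest expected reward at all times and that the process noise dies out.

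Without these restrictions each reward is also a measurement of the hidden state, and an option may be worth playing for what it predicts about another. Later work on this problem concerns time invariant systems. Gornet and Sinopoli [9] learn a predictor for every recent sequence of choices, and bound the regret against a clairvoyant agent linearly in $n$. Trella et al. [10] obtain sublinear regret when the process noise is small relative to the horizon. Hwang et al. [11], in whose model the actions also drive the state, obtain regret of order $\sqrt n$ against the best open loop sequence. None of these gives sublinear regret against the optimal feedback rule at a fixed noise level.

In this paper we ask when that rule can be learned, and at what cost, for an arbitrary family of $N$ time varying Gaussian systems. There are three regimes.

| Condition on the rewards | Worst case regret |
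|---|---|
| Correlations fade exponentially | $(k^2\log N)^{1/2}\,n^{1/2}$ |
| Finite noise gain, no fading required | $(k^2\log N)^{1/3}\,n^{2/3}$ |
| Bounded means and variances only | Linear, for $N=2$ and state dimension $n^\varepsilon$ |

An initial identification phase cannot give these upper bounds, because candidates may agree for a long time and then separate. We show that a wrong model can be costly only if there are many intervals on which an affordable experiment exposes it.

Several tools come from earlier work. The trade-off between regret and Hellinger distance is that of Foster et al. [12], used with the tempered posterior of [13]. Lemma 9 extends a rank argument of Russo and Van Roy [14]. Random tests at many time scales appear in Wei and Luo [15]. Lemma 3 uses the sequential coupling behind Talagrand's transport inequality [16]. The exponents $1/2$, $2/3$ and $1$, and lower bounds based on costly observations, also occur in partial monitoring [17].

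Section II states the problem. Section III gives the allocation rules and the main theorems. Section IV applies them to periodic and switching systems with unknown coefficients. The proofs of the theorems are in the appendix.

## II. Dynamic Multi-Armed Bandit Problem with Unknown Dynamics

There are $k\ge2$ options and $n\ge3$ steps. The hidden state $\theta^t\in\mathbb R^m$ and the rewards satisfy

$$\theta^t=A^t\theta^{t-1}+B^tn^t_\theta,\qquad X_i^t=H_i^t\theta^t+c_i^t+g_i^t\,n^t_{xi}.\tag{1}$$

The coefficients are deterministic and $\theta^0$ is Gaussian, possibly constant. The noises are standard normal, independent of each other and of $\theta^0$. Gaussian noise here replaces the bounded noise of [8].

A known schedule gives a nonempty set of available options at each step. The agent chooses an available option $a_t$ and observes only $y_t=X^t_{a_t}$.

Call an available pair $z=(t,i)$ a *cell*. The table $(X_z)$ has a Gaussian law $M=(\mu,\Sigma)$, which we call the *model*. For a fixed sequence of options $a$, let $\mu(a)$ and $\Sigma(a)$ be the mean and covariance of its rewards. Under an adaptive rule, the likelihood of the data is the density of $\mathcal N(\mu(a),\Sigma(a))$ for the realized sequence $a$.

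A *rule on an interval* $I$ uses only its own randomness and the rewards it observes in $I$. Let $S_M(\pi)$ be the expected total reward of such a rule $\pi$, and let $V_M(I)=\sup_\pi S_M(\pi)$. The regret is

$$R_n=V_M[1,n]-S_M(\pi).$$

This benchmark is at least as large as the reward from always choosing the option with the largest mean. It can exceed that reward by a multiple of $n$, for example when two options pay $\theta^t$ and $-\theta^t$ plus noise, for a centered autoregression $\theta^t$.

Let $b,\tau\ge1$. The first assumption is always in force.

**Assumption 1 (bounded rewards).** For every cell, $|\mu_z|\le b$ and $\Sigma_{zz}\le b$. Also $g_i^t\ge1$, so that $\Sigma\succeq\mathrm{Id}$.

**Assumption 2 (finite gain).** $\Sigma(a)\preceq b\,\mathrm{Id}$ for every sequence $a$.

**Assumption 3 (fading memory).** $|\Sigma_{(t,i),(s,j)}|\le b\,e^{-|t-s|/\tau}$ for all cells.

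Assumption 3 implies Assumption 2 with $b(1+2\tau)$ in place of $b$. Assumption 2 allows a disturbance to be stored for the whole horizon. Neither restricts how the means vary.

The agent is given a family $\mathcal M$ of at most $N$ systems that contains the true one. In the upper bounds we take $N\ge3$.

## III. Minimax Allocation Rules for the DMAB Problem

Divide time into blocks of length $\ell$, the last possibly shorter. The agent keeps a distribution $p$ on $\mathcal M$, initially uniform. For each block $\mathcal B$ she proceeds as follows.

1. For each candidate, compute its *block law*: the conditional law of the table on $\mathcal B$ given all data so far.
2. Permanently delete each candidate whose block law has a mean exceeding $b+\sqrt{30b\log n}$ in absolute value, and renormalize $p$. If none is left, play arbitrarily from then on.
3. Play a randomized rule $q$ on $\mathcal B$.
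4. Multiply each $p(M)$ by the square root of the likelihood of the new data under its block law, and renormalize.

Within a block we identify candidates with their block laws. Let $d^2_q(M,M')=1-\int\sqrt{dP^q_M\,dP^q_{M'}}$ be the squared Hellinger distance between the two laws of the data. It is linear under mixing of rules, and it cannot increase when data are discarded. Put

$$\mathcal I_q(M)=\sum_{M'}p(M')\,d_q^2(M,M').$$

**Definition 1.** The rule $q$ is *$(\alpha,\eta)$-efficient* if every surviving $M$ satisfies

$$V_M(\mathcal B)-S_M(q)\le\alpha+\eta\,\mathcal I_q(M).$$

The *trade-off rule* with parameter $\eta$ chooses a $q$ whose $\alpha$ is within one of the infimum.

**Definition 2.** The *restart rule* with parameter $\Lambda$ halves $\mathcal B$ recursively, stopping at intervals of length at most $\sqrt\ell$. All intervals obtained, including $\mathcal B$, are called *nodes*. The rule draws one node uniformly, and independently draws $M'\sim p$. During that node it chooses available options uniformly at random.

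At other times it plays in *runs*. A run begun at $s$ follows the rule that is optimal for $M'$ on $[s,\max\mathcal B]$. It *fails* at the first $t$ at which its total reward is below $V_{M'}[s,t]-\Lambda\sqrt\ell$. It ends when it fails, reaches the chosen node, or reaches the end of the block. The next run begins at the next step outside the node.

Below, $C$ and $c$ are positive absolute constants.

**Theorem 1.** *Let all candidates satisfy Assumptions 1 and 2 and have state dimension at most $m$. For suitable $\ell$ and $\Lambda$, the restart rule ensures*

$$R_n\le C(bm\log n)^C\,(k^2\log N)^{1/3}\,n^{2/3}.$$

**Theorem 2.** *Let all candidates satisfy Assumptions 1 and 3, with any state dimension. For suitable $\ell$ and $\eta$, the trade-off rule ensures*

$$R_n\le C(b\tau\log n)^C\,k\sqrt{n\log N}.$$

**Remark 1.** These are statistical guarantees. Both rules solve planning problems, and we make no claim about running time.

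### A. Lower Bounds

**Theorem 3.** *Let $\tau,D\ge1$ be integers with $n\ge2k^2\tau^3D$. There is a family of at most $(k^2\tau)^D$ systems, with $m=2$ and all options available, that satisfy Assumptions 1–3 with $b=8$. Every rule has, on some member of this family,*

$$R_n\ge c\,k\sqrt{\tau nD}.$$

**Remark 2.** Suppose $N\ge n$ and $2k^2\log N\le n$, and take $D=\lfloor\log N/\log n\rfloor$. The choice $\tau=1$ matches Theorem 2, and $\tau=\lfloor(n/(2k^2D))^{1/3}\rfloor$ matches Theorem 1, up to powers of $\log n$.

When the state is deterministic, treating the candidates as experts [18] gives regret of order $\sqrt{kn\log N}$, up to logarithms. A random state costs a further $\sqrt k$, because pairs of options must be explored.

**Theorem 4.** *For every integer $J\ge1$ there are $b_J,c_J>0$ such that the following holds for all large $n$. There are two systems satisfying Assumption 1 with $b=b_J$, $k=2^{J+1}$ and $m\le2^{J+1}n^{1/J}$, such that every rule has $R_n\ge c_Jn$ on one of them.*

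Thus Assumption 1 alone admits no bound of the form $\mathrm{poly}(b,k,m,\log N)\,n^{1-c}$.

## IV. Example: Periodic and Switching Option Characteristics

The upper bounds extend to families with continuous parameters.

**Corollary 1.** *Suppose the coefficients in (1), and the mean and covariance of $\theta^0$, are polynomials of degree at most $n$ in $D$ real unknowns. Theorems 1 and 2 hold for the members that satisfy their assumptions, with $D\log(bnk)$ in place of $\log N$.*

*Proof.* Each entry of $(\mu,\Sigma)$ is a polynomial of degree $O(n^2)$. Compare each entry with every multiple of $(nk)^{-2}$ in $[-b,b]$. By Warren's theorem, $Q\ge D$ polynomials of degree at most $r$ in $D$ variables have at most $(8erQ/D)^D$ sign patterns [19]. Hence these comparisons have at most $(bnk)^{CD}$ outcomes.

For each outcome attained by a member satisfying the assumptions, put one such member in $\mathcal M$. The true model is entrywise within $(nk)^{-2}$ of a candidate. By Lemma 2(a) and Pinsker's inequality, the laws of their data differ by $O(1/(nk))$ in total variation under every rule. Their expected total rewards therefore differ by $O(b\log n)$. ∎

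Consider the agent of [8], who chooses where in a park to observe visitors. Let the system have an unknown period of at most $P$ and unknown coefficients. The locations may be correlated, and the best one may change at every step. For each period $D=O(Pm(m+k))$, and the finite families for the different periods can be pooled. Under fading memory the regret is of order $k\sqrt{Pm(m+k)n}$, up to a polynomial in $b$, $\tau$ and $\log(nk)$.

Suppose instead that the system switches $s$ times, at unknown instants, among $r$ unknown modes. There are at most $(nr)^{s+1}$ switching schedules. Both theorems then hold with $rm(m+k)+s$ in place of $\log N$, up to logarithms.

## V. Conclusion

The optimal feedback rule of a time varying linear Gaussian bandit can be learned along a single trajectory. With fading memory the minimax regret has exponent $1/2$, and with finite gain alone it has exponent $2/3$. Under boundedness alone, no exponent below one is possible with polynomial dependence on the size of the system. The sharp powers of $b$, $m$ and $\tau$ remain open, as does the rate for a fixed state dimension without a bound on the gain.

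## Appendix

### A. Preliminaries

The letter $K$ denotes a quantity that may change from line to line. It is at most $C(bm\log n)^C$ in the proof of Theorem 1, and at most $C(b\tau\log n)^C$ in the proof of Theorem 2. Every rule has regret at most $Cbn\sqrt{\log k}$. We may therefore assume that $k^2\log N\le n$ and that $n$ exceeds every $K$ that occurs. Put $\Xi=1+\max_z|X_z|$.

**Lemma 1.** *If every block rule is $(\alpha,\eta)$-efficient with $\alpha,\eta\ge0$, then the true, unconditional model $M$ satisfies*

$$\sum_{\mathcal B}V_M(\mathcal B)-E\sum_ty_t\le\alpha\lceil n/\ell\rceil+\eta\log N+Cb.$$

*Proof.* By Jensen's inequality, a conditional mean of $X_z-\mu_z$ is sub-Gaussian with variance proxy $b$. So $M$ is deleted with probability at most $2n^{-13}$. By Cauchy–Schwarz, the blocks after its deletion cost at most $Cb$.

A rule may ignore the past, so $V_M(\mathcal B)$ is at most the expected value of its block law. It remains to bound the sum of $\mathcal I_q(M)$ while $M$ survives.

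Deleting other candidates increases $p(M)$. If $\mathcal L$ denotes the block likelihood, step 4 changes $\log p(M)$ by

$$-\log\sum_{M'}p(M')\sqrt{\mathcal L_{M'}/\mathcal L_M}\ \ge\ 1-\sum_{M'}p(M')\sqrt{\mathcal L_{M'}/\mathcal L_M}.$$

The right side has conditional expectation $\mathcal I_q(M)$. The total change of $\log p(M)$ is at most $\log N$. ∎

Each block law again has the form (1), with a Gaussian initial state, and conditioning decreases the covariance matrix. Under Assumption 3, let $o$ be the set of cells observed before the block. Conditioning changes the covariance of cells $z,z'$ at times $t,t'$ by at most

$$\|\Sigma_{zo}\|_2\,\|\Sigma_{z'o}\|_2\le b^2\tau e^{-|t-t'|/\tau}.$$

So surviving block laws satisfy the original assumptions with $b$ enlarged to some $K$. From now until the end of Part C, $b$ has this larger value, chosen so that Assumption 2 also holds. Fix $Y\le K$ such that every model under consideration has

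$$E\,\Xi\le Y,\qquad E\big(\Xi^2\,\mathbb I_{\{\Xi>Y\}}\big)\le n^{-40}.$$

Covariances between different options at the same step affect no rule's data. Call all other entries *observable*. Let $U_I(M,M')$ be the sum of the squared differences of the means and observable covariance entries on $I$. Put $u_0=(25\log n)^{-2}$.

**Lemma 2.** *Write $U=U_I(M,M')$.*

*(a) If $U\le1/4$, then $\mathrm{KL}(P^\pi_{M'}\|P^\pi_M)\le2U$ for every rule on $I$. If $U\le u_0$, then every function $0\le f\le1$ of the data satisfies $E^\pi_{M'}f\le3E^\pi_Mf+n^{-10}$.*

*(b) Uniform random play on $I$ satisfies $Kk^2d^2\ge\min(1,U)$ and $Kk^2|I|^2d^2\ge U$.*

*Proof.* (a) Let $r\ge1$ and $U\le1/(4r^2)$. Replace the unobservable entries of $M'$ by those of $M$. Its covariance stays positive definite, and the law of its data is unchanged.

After an affine change of coordinates, $M$ is standard normal and $M'$ is a product of laws $\mathcal N(\delta_j,1+x_j)$ with $\sum_j(\delta_j^2+x_j^2)\le U$. Gaussian integration gives

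$$\log E_{M'}\Big(\frac{dM'}{dM}\Big)^r=\sum_j\Big[\frac{r(r+1)\delta_j^2}{2(1-rx_j)}-\frac r2\log(1+x_j)-\frac12\log(1-rx_j)\Big]\le2r^2U.$$

By data processing, the same bound holds for the data of any rule. The first claim follows with $r=1$ and Jensen's inequality. With $r=12\log n$, Markov's inequality shows that the likelihood ratio exceeds $e$ with $M'$-probability at most $n^{-10}$. This gives the second claim.

(b) Consider two normal laws with mean difference $\delta$, average covariance $\bar\Sigma$ and covariance difference $\bar\Sigma^{1/2}(2T)\bar\Sigma^{1/2}$. Then

$$-\log(1-d^2)=\tfrac18\,\delta^\top\bar\Sigma^{-1}\delta-\tfrac14\log\det(\mathrm{Id}-T^2).\tag{2}$$

For a fixed sequence $a$, put $U(a)=\|\mu(a)-\mu'(a)\|_2^2+\|\Sigma(a)-\Sigma'(a)\|_F^2$. The right side of (2) is at least $U(a)/(16b^2)$, so $Kd^2\ge\min(1,U(a))$.

For uniform $a$ we have $EU(a)\ge U/k^2$, and always $U(a)\le\min(U,K|I|^2)$. Both claims follow from $\min(1,x)=x/\max(1,x)$. ∎

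Let $G=G(a)$ be the lower triangular Cholesky factor of $\Sigma(a)$. The *innovations* $\nu=G^{-1}(y-\mu(a))$ are the standardized one step prediction errors. Under every rule they are independent standard normal variables.

**Lemma 3.** *Let $\nu,\nu'$ be the innovations computed from the same data under $M,M'$. Then*

$$|V_M(I)-V_{M'}(I)|\le\sup_\pi E_M^\pi\|G'(\nu'-\nu)\|_1\le\sqrt{2b|I|\sup_\pi\mathrm{KL}(P_M^\pi\|P^\pi_{M'})}.$$

*Proof.* In either model, a deterministic rule is equivalent to a map from past innovations to options. Drive the same map with the same $\nu$ in both models. The options coincide, and the rewards are $y=\mu(a)+G\nu$ and $y'=\mu'(a)+G'\nu$. Since also $y=\mu'(a)+G'\nu'$, we have $y-y'=G'(\nu'-\nu)$. This proves the first inequality.

Let $\mathcal N(f,w)$ and $\mathcal N(f',w')$ be the two predictions of $y_t$. The conditional second moment of $\nu'_t-\nu_t$ is $(f-f')^2/w'+(\sqrt{w/w'}-1)^2$. This is at most twice their KL divergence, since $(\sqrt x-1)^2\le x-1-\log x$. Now use the chain rule, $\|G'\|\le\sqrt b$ and Cauchy–Schwarz. ∎

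For a rule on an interval ending at $e$, let $h_t$ be its history before step $t$. Let $V_M(h_t)$ be the optimal expected reward on $[t,e]$ given $h_t$. Optimal deterministic rules exist by backward induction.

### B. Proof of Theorem 1

**Lemma 4.** *Let $[t,e]$ have length at most $\ell$, and let $h_t$ be generated under $M$ by any rule. Then $V_M(h_t)\le V_M[t,e]+K\sqrt\ell$, both in expectation and with probability at least $1-n^{-20}$.*

*Proof.* The table on $[t,e]$ can be written $\mu+W\zeta+\xi$. Here $\zeta$ is standard normal, of dimension at most $m$, and represents $\theta^{t-1}$. The vector $\xi$ is independent of $(\zeta,h_t)$ and has covariance at least $\mathrm{Id}$. Also $\|W\|^2\le nkb$.

The KL divergence of the law given $\zeta$ from the unconditional law is therefore at most $\frac12\|\zeta\|^2+\frac m2\log(1+nkb)$. By convexity, the divergence $\mathrm{KL}_h$ of the law given $h_t$ is at most the conditional expectation of this bound. Jensen's inequality gives

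$$Ee^{\mathrm{KL}_h/2}\le2^{m/2}(1+nkb)^{m/4}.$$

Apply Lemma 3 to the conditional and unconditional laws. ∎

Consequently, for adjacent intervals with $|I_2|\le\ell$,

$$0\le V_M(I_1\cup I_2)-V_M(I_1)-V_M(I_2)\le K\sqrt\ell.\tag{3}$$

**Lemma 5.** *There is $\Lambda$ with $2Y\le\Lambda\le K$ such that, under $M'$, a run begun at any fixed $s$ fails with probability at most $n^{-10}$.*

*Proof.* Let the optimal rule continue to $e=\max\mathcal B$. The process

$$Q_t=\sum_{j=s}^ty_j+V_{M'}(h_{t+1})$$

is a martingale starting at $V_{M'}[s,e]$. Using the Cholesky factor of $M'$, put $g=G(a)^\top\mathbf 1$, so that $\|g\|_2^2\le b\ell$. The total reward is $\mathbf 1^\top\mu(a)+g^\top\nu$.

Fix $h_t$ and $a_t$. For a fixed map from the innovations after $t$ to later options, the expected total reward is affine in $\nu_t$. The supremum over these maps is $Q_t$. Hence $Q_t=F(\nu_t)$ for a convex Lipschitz function $F$, with subgradient $F'=E(g_t\mid h_{t+1})$. Put $\sigma_t^2=E(g_t^2\mid h_t)$, so that $E(F'^2\mid h_t)\le\sigma_t^2$.

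Talagrand's inequality [16] couples any law $P$ with the standard normal law at mean square distance at most $2\,\mathrm{KL}(P\|\mathcal N(0,1))$. By convexity, $EF-E_PF\le\sigma_t\sqrt{2\,\mathrm{KL}}$. As in [20], the variational formula for the KL divergence then gives, for $\lambda>0$,

$$E\big(e^{-\lambda(Q_t-Q_{t-1})}\mid h_t\big)\le e^{\lambda^2\sigma_t^2/2}.$$

Let $T=\sum_t\sigma_t^2/(b\ell)$. For every $t$ we have $E(\sum_{j\ge t}\sigma_j^2\mid h_t)\le b\ell$. Expanding $T^r$ over ordered indices and conditioning successively yields $ET^r\le r!$. So $Ee^{T/2}\le2$.

Take $\lambda=(b\ell)^{-1/2}$ and apply the maximal inequality for nonnegative supermartingales. With probability at least $1-2n^{-20}$, we have $Q_t\ge V_{M'}[s,e]-K\sqrt\ell$ for all $t$. Lemma 4 and a union bound now give, with probability at least $1-n^{-10}$ and for all $t$,

$$\sum_{j=s}^ty_j\ge V_{M'}[s,e]-V_{M'}[t+1,e]-K\sqrt\ell\ge V_{M'}[s,t]-K\sqrt\ell.\qquad∎$$

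*Proof of Theorem 1.* Fix a block, a surviving $M$, and the sampled $M'$. Flag a node $I$ if $U_I(M,M')>u_0$, and let $F=F(M,M')$ count the flagged nodes. Starting from $\mathcal B$, split every flagged node that is not a leaf. This partitions $\mathcal B$ into at most $F+1$ pieces. Each is unflagged or has length at most $\sqrt\ell$.

On an unflagged piece, Lemmas 2(a) and 3 give $V_M(I)\le V_{M'}(I)+K\sqrt\ell$. On a short piece the same bound follows from $E\,\Xi\le Y$. By (3),

$$V_M(\mathcal B)\le V_{M'}(\mathcal B)+K\sqrt\ell\,(1+F).\tag{4}$$

Consider the event that $\Xi\le Y$ and that, for every $s$, the run begun at $s$ would not fail within the piece containing $s$. Its $M$-probability is at least $1-Cn^{-9}$. For unflagged pieces this follows from Lemmas 5 and 2(a). For short pieces it follows from $\Lambda\ge2Y$.

On this event every failed run crosses a boundary between pieces, so there are at most $F+2$ runs. Omitting its last step, each run earns at least the $M'$-value of its interval minus $\Lambda\sqrt\ell$. Each omitted step, and each step of the chosen node, loses at most $2Y$. The chosen node has expected length at most $K\sqrt\ell$.

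Combining these intervals by (3), and using (4), shows that the expected block regret given $M'$ is at most $K\sqrt\ell\,(1+F)$.

There are at most $C\sqrt\ell$ nodes. Keeping only the data from the chosen node, Lemma 2(b) gives

$$d_q^2(M,M'')\ge\frac{F(M,M'')}{Kk^2\sqrt\ell}$$

for every candidate $M''$. Averaging over $p$ shows that the restart rule is $(K\sqrt\ell,\,Kk^2\ell)$-efficient.

Lemma 1 and (3) give $R_n\le K(n/\sqrt\ell+k^2\ell\log N)$. Take $\ell=\lceil(n/(k^2\log N))^{2/3}\rceil$. ∎

### C. Proof of Theorem 2

In this part a model is any Gaussian law with $|\mu_z|\le b$ and $\Sigma\succeq\mathrm{Id}$ that satisfies Assumptions 2 and 3. This class is convex in $(\mu,\Sigma)$.

Fix an interval $I$ ending at $e$. Write $\omega_t=(h_t,a_t)$, and let $|h_t|$ be one plus the largest absolute reward in $h_t$. Call $h_t$ *tame* if $|h_t|\le Y$.

Let $f_t^M,w_t^M$ be the conditional mean and variance of $y_t$. Let $\hat f_t^M,\hat w_t^M$ be given by the Gaussian regression formulas that use only the last $L$ rewards in $I$, each clipped to $[-Y,Y]$. Define

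$$e_t(M,M')=|\hat f_t^M-\hat f_t^{M'}|+|\hat w_t^M-\hat w_t^{M'}|,\qquad Z(M,M')=\sum_{t\in I}e_t(M,M')^2,$$

$$\Delta_M(\omega_t)=V_M(h_t)-E_M\big(y_t+V_M(h_{t+1})\mid\omega_t\big)\ge0.$$

**Lemma 6.** *There are $1\le L,\kappa\le K$ such that on tame histories:*

*(a) $|f_t^M-\hat f_t^M|+|w_t^M-\hat w_t^M|\le n^{-15}$;*

*(b) $|V_M(h_t)-V_M[t,e]|\le\kappa$ and $\Delta_M(\omega_t)\le\kappa$;*

*(c) $V_M(h_t)=\Delta_M(\omega_t)+E_{M'}(y_t+V_M(h_{t+1})\mid\omega_t)+\epsilon_t$, where $|\epsilon_t|\le\kappa\,e_t(M,M')+n^{-10}$.*

*On all histories, $|\epsilon_t|$ and the quantities in (b) are at most $K|h_t|$.*

*Proof.* (a) We use the conjugation argument of [21]. Let $\Sigma$ here be the covariance of the chosen cells up to $t$. Put $\alpha=1/(16b\tau^2)$ and $T=\mathrm{diag}(e^{\alpha s})$. Then

$$\|T\Sigma T^{-1}-\Sigma\|\le2b\sum_{j\ge1}e^{-j/\tau}(e^{\alpha j}-1)\le8b\alpha\tau^2=\tfrac12.$$

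Thus $\|T\Sigma^{-1}T^{-1}\|\le2$. The regression coefficients $\beta_s=-w_t(\Sigma^{-1})_{ts}$ therefore satisfy $|\beta_s|\le2be^{-\alpha(t-s)}$. In particular $|f_t|\le K|h_t|$.

Let $\beta'$ be the coefficients that use only the last $L$ rewards. The short regression is the orthogonal projection of the full one, so

$$\|\beta-\beta'\|_2^2\le\hat w_t-w_t\le b\Big(\sum_{s<t-L}|\beta_s|\Big)^2.$$

For a suitable $L\le K$, the unclipped short prediction is therefore within $n^{-20}|h_t|$ of the full one, and $\hat w_t-w_t\le n^{-20}$. This proves (a). We also take $L$ so large that entries at lags above $L$ contribute at most $n^{-20}$ to any $U_I$.

(b) Since $G=\Sigma G^{-\top}$ and $\|G^{-1}\|\le1$, we have $|G_{ts}|\le\sum_{j\le s}|\Sigma_{tj}|$. The absolute column sums of $G$ are thus at most $b(1+\tau)^2$.

Apply the first inequality of Lemma 3, which needs no bound on the means, to the unconditional law on $[t,e]$ and the law given $h_t$. The Cholesky factor of the latter is the lower right corner of $G$.

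During the first $L$ steps the two innovations differ by at most $K(|h_t|+\Xi)$. Afterwards the two short regressions coincide, so they differ by at most $n^{-1}(|h_t|+\Xi)$. Hence $|V_M(h_t)-V_M[t,e]|\le K|h_t|$.

Applying this at $t+1$ shows that every option has conditional value within $K|h_t|$ of $V_M[t+1,e]$. This bounds $\Delta_M$.

(c) The term $\epsilon_t$ is the difference between the expectations of $y_t+V_M(h_{t+1})-V_M[t+1,e]$ under two normal laws. Both second moments are at most $K|h_t|^2$. By Cauchy–Schwarz, $|\epsilon_t|$ is at most $K|h_t|$ times their Hellinger distance. As both variances are at least one, that distance is at most $\min(1,|f_t^M-f_t^{M'}|+|w_t^M-w_t^{M'}|)$. Now use (a). ∎

By the choice of $Y$, histories that are not tame contribute at most $n^{-10}$ to each expectation below. Lemma 6 also improves (3), for adjacent intervals of any length, to

$$0\le V_M(I_1\cup I_2)-V_M(I_1)-V_M(I_2)\le K.\tag{5}$$

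For $I\subseteq\mathcal B$, let $W_t=[t-L,t]\cap\mathcal B$ and $\|M-M'\|_t^2=U_{W_t}(M,M')$.

**Lemma 7.** *Fix $t$ and a model $\bar M$. Let $\delta$ be the vector of the at most $Kk^2$ differences that define $\|M-\bar M\|_t$. There are maps $\phi,\chi,\psi$, the last two with values in a Hilbert space, such that for $\|\delta\|\le1/K$,*

$$\hat f_t^M-\hat f_t^{\bar M}=\langle\phi(\omega_t),\delta\rangle+\langle\chi(\omega_t),\psi(\delta)\rangle,$$

*with $\|\phi\|\le K$, $\|\chi\|\le1$ and $\|\psi(\delta)\|\le K\|\delta\|^2$. For every model $M$, the remainder after the linear term is at most $K\|\delta\|^2$. The same statements hold for $\hat w_t$, and $e_t(M,\bar M)\le K\|\delta\|$.*

*Proof.* For fixed $\omega_t$, the prediction is a rational function of at most $Q=(L+2)^2$ coordinates of $\delta$. If these are complex with modulus at most $1/(2Q)$, the covariance being inverted changes by at most $1/2$ in norm. The function is then holomorphic and bounded by some $K_0\le K$.

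By Cauchy's estimates, its part of degree $j$ is $\langle\chi_j,\delta^{\otimes j}\rangle$ with $\|\chi_j\|\le K_0(2Q^2)^j$. With $R=4Q^2$, take

$$\phi=\chi_1,\qquad\chi=\big(\chi_j/(K_0R^j)\big)_{j\ge2},\qquad\psi=\big(K_0R^j\delta^{\otimes j}\big)_{j\ge2}.$$

This proves everything when $\|\delta\|\le1/(2R)$. For larger $\delta$, the remainder bound and the bound on $e_t$ hold because all clipped predictions are at most $K$. ∎

**Lemma 8.** *Every rule on $I$ satisfies $E^\pi_M\min(1,Z(M,M'))\le Kd^2_\pi(M,M')+n^{-9}$.*

*Proof.* Let $P,P'$ be the densities of the data. Let $\rho_t$ be the quantity (2) for the two predictions of $y_t$, and put $\rho=\sum_t\rho_t$. Integrating one step at a time gives $\int\sqrt{PP'}\,e^\rho=1$. Hence $\int\sqrt{PP'}\,\rho\le d_\pi^2$.

Since $P\le2\sqrt{PP'}+(\sqrt P-\sqrt{P'})^2$, we obtain $E_M\min(1,\rho)\le4d_\pi^2$. On tame histories, (2) and Lemma 6(a) give $Z\le K\rho+n^{-20}$. ∎

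The next lemma separates a model from the rule used to test it. The remainder is not multiplied by the dimension, which is what gives the sharp power of $k$.

**Lemma 9.** *Let $x=(x_1,x_2)$ and $v=(v_1,v_2)$ be bounded random vectors in $\mathbb R^r\oplus\mathcal H$, where $\mathcal H$ is a separable Hilbert space and $\|x_2\|,\|v_2\|\le1$. Let $x'$ be a copy of $x$ independent of $v$. For every integer $J\ge1$,*

$$E|\langle x,v\rangle|\le\sqrt{rJ\,E\langle x',v\rangle^2}+2E\|v_2\|+2^{1-J}.$$

*Proof.* Partition the probability space into $\Omega_1,\dots,\Omega_J$ so that $\|v_2\|\le2^{1-j}$ on $\Omega_j$, and $\|v_2\|>2^{-j}$ there if $j<J$. On $L^2(\Omega_j)$, consider the operator $T_j$ with kernel

$$\operatorname{sign}\langle x(\zeta),v(\zeta)\rangle\cdot\langle x(\zeta),v(\zeta')\rangle.$$

Its trace is $E(|\langle x,v\rangle|\,\mathbb I_{\Omega_j})$. It is the sum of an operator of rank at most $r$ and a product of two Hilbert–Schmidt operators. That product has trace norm at most $2^{1-j}P(\Omega_j)$.

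By Weyl's inequality, the singular values of $T_j$ after the first $r$ sum to at most this amount. Therefore

$$\operatorname{tr}T_j\le\sqrt r\,\|T_j\|_{\mathrm{HS}}+2^{1-j}P(\Omega_j).$$

Sum over $j$ and use $\sum_j\|T_j\|_{\mathrm{HS}}^2\le E\langle x',v\rangle^2$. ∎

From now on, $\bar M$ is the model whose mean and covariance are the $p$-averages of those of the block laws. Call a rule on $I$ *cheap* if $\sum_{t\in I}\Delta_{\bar M}(\omega_t)\le13\kappa$ along every history it produces. Optimal rules for $\bar M$ are cheap, and so are mixtures of cheap rules.

**Lemma 10.** *If every cheap rule on $I$ has $E^\pi_{\bar M}\sum_te_t(M,\bar M)<1$, then $V_M(I)\le V_{\bar M}(I)+10\kappa$.*

*Proof.* Let $\Gamma$ be the largest value of $V_M[s,e]-V_{\bar M}[s,e]$ over $s\in I$, and let $s$ attain it. We may assume $\Gamma>0$.

Act optimally for $\bar M$ before $s$. From $s$ on, act optimally for $M$, until the first step $T$ at which this would push $\sum\Delta_{\bar M}$ above $13\kappa$. From $T$ on, act optimally for $\bar M$. Put $T=e+1$ if there is no such step. This rule is cheap.

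Write $D_t=V_M(h_t)-V_{\bar M}(h_t)$. Under $\bar M$, Lemma 6(c) and the hypothesis give

$$ED_s\le E\Big(D_T-\sum_{s\le t<T}\Delta_{\bar M}(\omega_t)\Big)+\kappa+1.$$

On tame histories $D_s\ge\Gamma-2\kappa$. If also $T\le e$, then $D_T\le\Gamma+2\kappa$ and the sum exceeds $12\kappa$. If $T=e+1$, then $D_T=0$. With $P=P_{\bar M}(T\le e)$, it follows that

$$(1-P)\,\Gamma+10\kappa P\le3\kappa+2\le5\kappa.$$

Thus $P\le1/2$ and $\Gamma\le10\kappa$. ∎

*Proof of Theorem 2.* We show that for every distribution $\lambda$ on the surviving candidates, some rule $q$ satisfies

$$E_{M\sim\lambda}\big[V_M(\mathcal B)-S_M(q)\big]\le K+Kk^2\ell\;E_{M\sim\lambda}\,\mathcal I_q(M).\tag{6}$$

Throughout, $M'\sim p$ is independent of $M$. Put $u_I(M)=\sum_{t\in I}E_{M'}\|M-M'\|_t^2$. Since $\bar M$ is the mean of $M'$,

$$u_I(M)=\sum_{t\in I}\big(\|M-\bar M\|_t^2+E_{M'}\|M'-\bar M\|_t^2\big).\tag{7}$$

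The linear term in Lemma 7 averages to zero over $M'$. So along every history,

$$\sum_{t\in I}e_t(M,\bar M)\le E_{M'}\sum_{t\in I}e_t(M,M')+Ku_I(M).\tag{8}$$

*Step 1: a cheap experiment on each interval.* Halve $\mathcal B$ recursively down to single steps, and again call the intervals nodes. Fix $u_1=1/K$ small enough that $u_1\le u_0/2$, that Lemma 7 applies when $\|\delta\|^2\le u_1$, and that each term $Ku_1$ in this step is at most $1/8$. The constants in those terms do not depend on $u_1$.

Say that $I$ *reveals* $M$ if $u_I(M)\le u_1$ and some cheap rule $\pi_M$ on $I$ has $E_{\bar M}^{\pi_M}\sum_te_t(M,\bar M)\ge1$. Let $\lambda_I$ be $\lambda$ conditioned on this event. Let $q_I$ be the mixture of the $\pi_M$ under $\lambda_I$. If the event is null, let $q_I$ be optimal for $\bar M$. Otherwise we claim that

$$E_{M\sim\lambda_I}E_{M'}\,d^2_{q_I}(M,M')\ge\frac1{Kk^2|I|}.\tag{9}$$

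Fix $M'$ and $t$. Draw $M\sim\lambda_I$, and then draw $\omega_t$ by running $\pi_M$ under $\bar M$. By Lemma 7, $\hat f_t^M-\hat f_t^{M'}=\langle x,v\rangle$, where

$$x=\big(\hat f_t^{\bar M}-\hat f_t^{M'},\ \phi,\ \chi\big),\qquad v=\big(1,\ \delta,\ \psi(\delta)\big).$$

Here $x$ depends only on $\omega_t$ and $v$ only on $M$. An independent copy of $x$ is produced by running $q_I$ under $\bar M$.

Apply Lemma 9 with $r\le Kk^2$ and $J=\lceil12\log_2n\rceil$, and do the same for $\hat w_t$. Sum over $t$ and use (7) and (8). This gives

$$1\le Kk\sqrt{|I|}\;E_{M'}\sqrt{E_{M\sim\lambda_I}E^{q_I}_{\bar M}Z(M,M')}+Ku_1+n^{-5}.$$

By Lemma 7 and (7), every revealed $M$ satisfies

$$\max(1,Z(M,M'))\le1+Ku_1+K\sum_{t\in I}\|M'-\bar M\|_t^2.$$

The right side depends only on $M'$, and by (7) its mean is at most two. Write $Z=\max(1,Z)\min(1,Z)$ and apply Cauchy–Schwarz in $M'$. Then

$$E_{M\sim\lambda_I}E_{M'}E_{\bar M}^{q_I}\min(1,Z(M,M'))\ge\frac1{Kk^2|I|}\ge n^{-3}.$$

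Each revealed $M$ has $U_I(M,\bar M)\le u_1+n^{-20}\le u_0$. So Lemma 2(a) lets us replace $E_{\bar M}$ by $E_M$ at the cost of a constant factor. Lemma 8 then proves (9).

*Step 2: the block rule.* With probability $1/2$, choose a node $I$ with probability proportional to its length, and play $q_I$ there. Otherwise choose $t\in\mathcal B$ uniformly, and play uniformly on $W_t$. On each of the at most two remaining intervals, play its optimal rule for $\bar M$. Call the resulting rule $q$.

Lemma 2(b), applied to the windows $W_t$, gives

$$u_{\mathcal B}(M)\le Kk^2\ell\,\mathcal I_q(M).\tag{10}$$

Flag a node if it reveals $M$ or has $u_I(M)>u_1$. Let $F(M)$ count the flagged nodes. At most $Ku_{\mathcal B}(M)$ are of the second kind, because each step lies in $O(\log n)$ nodes. Node $I$ is chosen with probability at least $|I|/(K\ell)$. So (9) and (10) give

$$E_\lambda F(M)\le Kk^2\ell\;E_\lambda\mathcal I_q(M).\tag{11}$$

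*Step 3: the regret in a block.* Starting from $\mathcal B$ and splitting flagged nodes gives at most $F(M)+1$ pieces. Each is unflagged or is a single step. Lemma 10 and (5) imply

$$V_M(\mathcal B)\le V_{\bar M}(\mathcal B)+K(1+F(M)).\tag{12}$$

For a cheap rule $\pi$ on an interval $I$, Lemma 6(c) gives

$$V_{\bar M}(I)-S_M(\pi)\le13\kappa+1+\kappa E_M^\pi\sum_te_t(M,\bar M).$$

Apply (8), and note that $\sum_te_t(M,M')\le\sqrt{|I|Z}\le|I|\min(1,Z)+1+Z$. By Lemmas 7 and 8, the right side of the last display is at most

$$K\big(1+u_I(M)+|I|\,E_{M'}d^2_\pi(M,M')\big).$$

The rule $q$ consists of at most three cheap rules and at most $L+1$ other steps. Using (5) and data processing,

$$V_{\bar M}(\mathcal B)-S_M(q)\le K\big(1+u_{\mathcal B}(M)+\ell\,\mathcal I_q(M)\big).$$

Together with (10)–(12), this proves (6).

*Step 4: conclusion.* Let $\eta=Kk^2\ell$ as in (6). As $q$ varies, the vectors $(V_M(\mathcal B)-S_M(q)-\eta\mathcal I_q(M))_M$ form a convex set in a finite dimensional space. By (6) and the separating hyperplane theorem, one of them has all coordinates at most $K+1$.

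So the trade-off rule is $(K,\,Kk^2\ell)$-efficient. It can be chosen measurably, since these vectors are continuous in $p$ and the block laws, uniformly in $q$.

Lemma 1 and (5) give $R_n\le K(n/\ell+k^2\ell\log N)$. Take $\ell=\lceil\sqrt{n/(k^2\log N)}\rceil$. ∎

### D. Proof of Theorem 3

Divide time into $D$ segments, each with $P=\lfloor n/(2\tau D)\rfloor\ge k^2\tau^2$ independent periods. Any remaining steps pay centered independent noise. A period has $\tau$ *sensing* steps followed by $\tau$ *target* steps. Put

$$k'=k-1,\qquad\rho=\frac{k'}{4\sqrt P},\qquad\varepsilon=\frac{\rho\tau}{40}.$$

Note that $\rho\tau\le1/4$.

In the null model of a segment, all rewards are independent with variance two. Options $1,\dots,k'$ have mean $-\varepsilon$ at sensing steps, and all other means are zero.

An alternative is indexed by $z=(s,i,j)$ with $s\le\tau$ and $i,j\le k'$. It differs from the null in one respect. In each period, option $i$ at sensing step $s$ has covariance $\rho$ with option $j$ at every target step.

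The covariance has eigenvalues in $[1,3]$, and the assumptions hold with $b=8$. To realize it with $m=2$, take independent standard normal $\xi_1,\dots,\xi_{\tau+1}$ and put

$$\xi_0=\rho\sum_{l=1}^{\tau}\xi_l+\sqrt{1-\rho^2\tau}\,\xi_{\tau+1}.$$

The centered sensor reward is $\xi_0$ plus unit noise, and the $l$-th target reward is $\xi_l$ plus unit noise. The pair $(\xi_l,\ \xi_0-\rho\sum_{r=1}^l\xi_r)$ is a Gauss–Markov state.

Fix a rule on one segment. Let $T_{si}\le P$ count the periods in which it plays $i$ at sensing step $s$, and let $T=\sum_{s,i}T_{si}$. Its regret under the null is $\varepsilon E_0T$. If $E_0T>P/20$, this is at least $P\rho\tau/800$. Assume now that $E_0T\le P/20$.

The predictions under $z$ and under the null differ only when the sensor has been read and $j$ is played at a target step. Let $x$ be the centered reading. Let $w_j$ be the sum of the $l$ target rewards already observed from $j$ in this period. The prediction under $z$ has mean and variance

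$$\frac{\rho\,(x-\rho w_j/2)}{2-\rho^2l/2},\qquad2-\frac{\rho^2}{2-\rho^2l/2}.$$

The KL divergence of the null prediction from this one is at most $\frac12\rho^2(x^2+\rho^2w_j^2+\rho^2)$.

Only one $j$ is played at each step. Given that the sensor is read, $E_0x^2=2$ and $E_0\sum_jw_j^2\le2\tau$. Therefore

$$\sum_j\mathrm{KL}(P_0\|P_{(s,i,j)})\le3\rho^2\tau\,E_0T_{si}.$$

The average divergence over $z$ is thus at most $3/320$. By Pinsker's inequality, the average of $E_zT_{si}$ is at most $P/20+P\sqrt{3/640}<0.12P$.

Under $z$, target rewards have conditional mean zero in periods in which the sensor is not read. In the other periods, even the prediction from $x$ and all earlier rewards of $j$ has variance at most $\rho^2$. So the rule earns at most $\rho\tau E_zT_{si}$.

An agent who knows $z$ can read the sensor and play $j$ exactly when $x>0$, using option $k$ otherwise. This earns $\rho\tau/(2\sqrt\pi)-\varepsilon\ge\rho\tau/4$ per period. The average regret over $z$ is therefore at least $0.13P\rho\tau$.

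Give the null probability $1/2$, and spread the rest uniformly over the alternatives. In both cases the expected regret in the segment is at least $P\rho\tau/1600$.

Choose the models of the $D$ segments independently, so that earlier segments act only as private randomness. The total expected regret is at least $cDk\tau\sqrt P\ge c'k\sqrt{\tau nD}$. There are $(1+\tau k'^2)^D\le(k^2\tau)^D$ systems. ∎

### E. Proof of Theorem 4

Take a rooted tree of depth $J$ in which each internal node has $r=\lfloor(n/3)^{1/J}\rfloor\ge2$ children. A node $u$ of depth $j\ge1$ carries variables $x_u(\sigma)$, one for each word $\sigma\in\{\pm1\}^j$. All are independent and standard normal. The root carries the constant $+1$ in one system and $-1$ in the other.

Traverse the tree depth first. On entering an internal node, there is one sensing step for each child $u$. At that step, option $\sigma$ pays $\beta x_u(\sigma)$ plus unit noise.

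At a leaf with path $u_0,\dots,u_J$, there is one payoff step. Option $\sigma=(\sigma_0,\dots,\sigma_J)$ pays unit noise plus

$$F(\sigma)=\sum_{j=0}^J\alpha_j\,\sigma_j\,x_{u_j}(\sigma_0,\dots,\sigma_{j-1}).$$

The traversal takes at most $3r^J\le n$ steps. Any remaining steps pay noise.

The state need only hold the variables of the children of the nodes on the current path, so $m\le2^{J+1}r$. The constants $\alpha_j$ and $\beta$ will depend only on $J$, so Assumption 1 holds. Every rule has expected reward zero at sensing steps.

For a given leaf, define the word $\sigma^*$ recursively by $\sigma_j^*=\operatorname{sign}x_{u_j}(\sigma^*_{<j})$. If $\sigma$ first differs from $\sigma^*$ at position $j$, then

$$F(\sigma^*)-F(\sigma)\ge2\alpha_j|x_{u_j}(\sigma^*_{<j})|-2\sum_{l>j}\alpha_l\max_{\sigma'}|x_{u_l}(\sigma')|=:D_j.$$

Put $\delta=2^{-J-3}$. By dominated convergence, we can choose $\alpha_J,\dots,\alpha_0$, in this order, so large that $\sum_jE(1-D_j)_+\le\delta$. Every random word $\sigma$ then satisfies

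$$E\big(F(\sigma^*)-F(\sigma)\big)\ge P(\sigma\ne\sigma^*)-\delta.\tag{13}$$

An agent who knows the system knows $\sigma_0^*$. She senses each node at her estimate of $\sigma^*_{<j}$, and estimates $\sigma_j^*$ by the sign of the reading. As $\beta\to\infty$, her word equals $\sigma^*$ with probability tending to one. Choose $\beta$ so that she earns at least $EF(\sigma^*)-\delta$ at each leaf.

Now draw the root sign uniformly, and consider any rule that does not know it. Say that $u_j$ is *missed* if it is sensed at a word other than $\sigma^*_{<j}$. The root sign affects no reward before $u_1$ is sensed. So $u_1$ is missed with probability $1/2$.

Suppose $u_1,\dots,u_j$ are missed. Then $x_{u_j}(\sigma^*_{<j})$ has affected no observed reward by the time $u_{j+1}$ is sensed. Given the history and $\sigma^*_{<j}$, its sign is still uniform. Hence $u_{j+1}$ is missed with conditional probability at least $1/2$. The same reasoning at the payoff step gives $P(\sigma\ne\sigma^*)\ge2^{-J-1}$.

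By (13), the expected regret at each leaf is at least $2^{-J-1}-2\delta=2^{-J-2}$. There are $r^J\ge2^{-J}n/3$ leaves. So one of the two systems has $R_n\ge c_Jn$. ∎
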